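# A Short Proof and a Correction of the Generalization Bound for Delayed Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng, Shen, Li, Sun, Li and Tao bound the generalization error of stochastic gradient descent with delay $\tau$ by $\widetilde{\mathcal O}(\frac{T-\tau}{n\tau})$ on convex quadratic problems and by $\widetilde{\mathcal O}(\frac1n)$ on strongly convex ones, where $T$ counts iterations and $n$ counts samples. We replace their generating functions with one deterministic inequality and a symmetry argument. The resulting bounds have smaller constants, no logarithms and no separate initialization term. We also show that the statements need a correction: as printed, they fail for $n=1$ and for very long runs. For $n\ge2$, we prove the convex bound under its original hypotheses whenever $T-\tau\le20n(\tau+1)$, a range that is optimal up to an absolute constant. We prove it for every $T$ if the noise assumption also covers a test sample. Without that addition, we prove a bound for every $T$ with one extra term, which is necessary. The same proof handles strong convexity and random delays.

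## 1 Introduction

Stochastic gradient descent (SGD) is often run by several workers that do not wait for one another. Each gradient then arrives some $\tau$ steps late. The convergence of this delayed method is well understood [2]–[4]. Our subject is its generalization error $\epsilon_{\rm gen}$, the expected gap between test loss and training loss.

Deng et al. [1] consider least squares with smoothness $\mu$, gradient noise $\sigma$ and a linear term of norm at most $r$ (Assumptions 1–3 below). For $\tau\ge1$ and a learning rate $\eta\le\frac1{20\mu(\tau+1)}$, their main result [1, Theorem 1] asserts that
$$
\epsilon_{\rm gen}\le\frac{\sigma(r+\sigma)}{n\mu}\Big[\frac{T-\tau}{\tau}+\sqrt{T-\tau}+12\mu\|\mathbf w_0\|+\ln^2(\tau+1)\Big].\tag{1}
$$
For $\lambda$-strongly convex problems, with $t_0=(\tau+1)\ln(2(\tau+1))$, their Theorem 2 asserts that
$$
\epsilon_{\rm gen}\le\frac{42\sigma(r+\sigma)}{n\lambda}+\frac{36\sigma\|\mathbf w_0\|}{n}\sqrt{\frac{\mu}{e\lambda}}+\frac{2\sigma(r+\sigma)\eta t_0}{n}\Big[1+3\mu\|\mathbf w_0\|+\mu\eta t_0+12\sqrt{\frac{\mu}{e\lambda}}\Big].\tag{2}
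$$
Their argument encodes the sum and the difference of two runs as generating functions. It then inverts a matrix power series and estimates the coefficients through a complex-analytic lemma of [3].

We follow only the difference of the two runs, and we invoke no outside result. We do not prove (1) and (2) for all parameters under the printed hypotheses, because in that generality they are false. Our contributions are the following.

- **A short proof.** Let $n\ge2$. We show that $|\epsilon_{\rm gen}|\le\frac{\sigma^2(T-\tau)}{n\mu(\tau+1)}$, which is below the first term of (1). The original hypotheses suffice when $\eta\mu(T-\tau)\le n$. This includes every case in which the right side of (1) is at most $20\sigma(r+\sigma)/\mu$. If the noise bound also holds at a test sample, $T$ is unrestricted.
- **A bound for all $T$.** Under the original hypotheses and $n\ge2$, we obtain $|\epsilon_{\rm gen}|=\mathcal O\big(\frac{\sigma^2}{\mu}(K+K^2)\big)$, where $K=\eta\mu(T-\tau)/n$.
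- **A counterexample.** A one-dimensional problem attains the $K^2$ term and violates both (1) and (2).
- **Extensions.** The same derivation gives $35\sigma^2/(n\lambda)$ in place of (2) under analogous conditions. It also applies to bounded random delays.

The whole proof of the upper bounds consists of Sections 3.3 and 4 and the brief Appendices A–C.

## 2 Related work

**Delayed gradient methods.** Agarwal and Duchi [2] studied stochastic optimization with stale gradients. Arjevani, Shamir and Srebro [3] found tight rates for quadratics by generating functions. Other analyses use a Lyapunov argument, in which the error caused by the last $\tau$ steps is absorbed by the progress those steps made [4]–[6]. Our Lemma 2 is an instance of this known technique.

**Stability and generalization.** The replace-one-sample identity goes back to [7], [8], and our symmetrized form is an exchangeable-pair argument in the sense of Stein [9]. Hardt, Recht and Singer [10] introduced the scheme we follow: couple two runs and show that shared updates do not enlarge a perturbation. Kuzborskij and Lampert [11] obtained bounds in terms of gradient noise. Lei and Ying [12] removed the Lipschitz assumption through second moments, an approach recently extended to momentum [13]. London [14] studied the effect of changing one sampled index, which is the device of our Step 2.

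Without delays, the closest work is that of Vary et al. [15]. They center the gradients at the replaced sample, much as in our Step 1, and they also need $n$ to exceed a condition number. They assume a population covariance bound at every parameter value. For lower bounds on overfitting in smooth convex problems, see [16].

With delays, Regatti et al. [17] treated nonconvex losses by uniform stability. Two later papers [18], [19] study stability and excess risk for general losses. We have consulted only summaries of these two, which announce neither (1) nor a counterexample to it. We know of no argument for (1) other than that of [1].

## 3 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. Expectations include all randomness unless stated otherwise.

### 3.1 Problem formulation

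The training set $\mathcal S=(\mathbf z_1,\dots,\mathbf z_n)$ is i.i.d. from a distribution $\mathcal D$. Each loss $f(\cdot;\mathbf z)$ is a convex quadratic with Hessian $\mathbf H_{\mathbf z}$. This includes the loss $\frac12(\mathbf x^\top\mathbf w-y)^2$ of [1] and its ridge-regularized version. Put
$$
F_{\mathcal S}(\mathbf w)=\frac1n\sum_{i=1}^nf(\mathbf w;\mathbf z_i)=\frac12\mathbf w^\top\mathbf A\mathbf w+\mathbf b^\top\mathbf w+c,\qquad F(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal D}f(\mathbf w;\mathbf z).
$$
To make all expectations finite, we take $f(\mathbf 0;\mathbf z)$ and $\|\nabla f(\mathbf 0;\mathbf z)\|^2$ to be integrable. For least squares under Assumption 1, this says only that $F(\mathbf 0)<\infty$.

### 3.2 Delayed gradient methods

The algorithm starts at a fixed point $\mathbf w_0=\dots=\mathbf w_\tau$. For $t\ge\tau$ it draws an independent uniform index $i_t\in\{1,\dots,n\}$ and sets
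$$
\mathbf w_{t+1}=\mathbf w_t-\eta\nabla f(\mathbf w_{t-\tau};\mathbf z_{i_t}).
$$
Its noise is $\boldsymbol\xi_t=\nabla f(\mathbf w_{t-\tau};\mathbf z_{i_t})-\nabla F_{\mathcal S}(\mathbf w_{t-\tau})$. For $T>\tau$, its generalization error is $\epsilon_{\rm gen}=\mathbb E[F(\mathbf w_T)-F_{\mathcal S}(\mathbf w_T)]$.

### 3.3 Stability and generalization

Let $\mathbf z'\sim\mathcal D$ be independent of everything else. Let $\mathbf w'_t$ be the run on $(\mathbf z',\mathbf z_2,\dots,\mathbf z_n)$ with the same indices, and define
$$
\mathbf e_t=\mathbf w'_t-\mathbf w_t,\qquad h(\mathbf w)=f(\mathbf w;\mathbf z_1)-f(\mathbf w;\mathbf z').
$$
For quadratics, the link between average stability and generalization is an identity, proved in Appendix A.

**Lemma 1.** $\epsilon_{\rm gen}=\frac12\mathbb E\langle\nabla h(\mathbf w_T),\mathbf e_T\rangle$.

The hypotheses of [1] are as follows. Their constants do not depend on $\mathcal S$ or $t$.

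**Assumption 1 (smoothness).** $\mathbf A\preceq\mu\mathbf I$ almost surely.

**Assumption 2 (bounded space).** $\|\mathbf b\|\le r$ almost surely.

**Assumption 3 (bounded noise).** $\|\boldsymbol\xi_t\|_{L^2}\le\sigma$ for all $t\ge\tau$.

Our upper bounds do not use Assumption 2. The next condition is not in [1], and we use it only where we say so.

**Assumption 4 (bounded test noise).** $\|\nabla f(\mathbf w_T;\mathbf z')-\nabla F_{\mathcal S}(\mathbf w_T)\|_{L^2}\le\sigma$.

Fix $\lambda\ge0$ with $\mathbf A\succeq\lambda\mathbf I$ almost surely, so that $\lambda=0$ is the convex case. Every matrix in the support of $\mathbf H_{\mathbf z}$ lies in the support of $\mathbf A$, because all $n$ Hessians fall in any given ball around it with positive probability. Hence
$$
\lambda\mathbf I\preceq\mathbf H_{\mathbf z}\preceq\mu\mathbf I\quad\text{almost surely}.\tag{3}
$$
Any two matrices in this range differ by at most $\mu$ in norm. In particular, $\nabla h$ is $\mu$-Lipschitz.

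The samples play symmetric roles, and $i_{t+\tau}$ is independent of $(\mathcal S,\mathbf w_t)$. Therefore
$$
\|\nabla f(\mathbf w_t;\mathbf z_1)-\nabla F_{\mathcal S}(\mathbf w_t)\|_{L^2}=\|\boldsymbol\xi_{t+\tau}\|_{L^2}\le\sigma\qquad(t\ge0).\tag{4}
$$

## 4 Average stability via a pathwise estimate

The delay is handled by one deterministic fact: delayed steps do not amplify a perturbation. Its proof, in Appendix B, expands a square and telescopes.

**Lemma 2.** *Let $\eta\mu(\tau+1)\le\frac12$. For $t\ge\tau$, let $\tau_t\in\{0,\dots,\tau\}$ and $\mathbf 0\preceq\lambda_t\mathbf I\preceq\mathbf H_t\preceq\mu\mathbf I$. If $\mathbf u_0=\dots=\mathbf u_\tau=\mathbf 0$ and*
$$
\mathbf u_{t+1}=\mathbf u_t-\eta\mathbf H_t\mathbf u_{t-\tau_t}+\eta\mathbf v_t,\tag{5}
$$
*then*
$$
\|\mathbf u_T\|\le\eta\sum_{k=\tau}^{T-1}\|\mathbf v_k\|\prod_{t=k+\tau+1}^{T-1}\sqrt{1-\eta\lambda_t}.
$$

In this section, $n\ge2$, $\eta\mu(\tau+1)\le\frac12$, and Assumptions 1 and 3 hold. We apply Lemma 2 with $\tau_t=\tau$ and $\lambda_t=\lambda$. The weight of $\|\mathbf v_k\|$ is then $\gamma_k=\eta(1-\eta\lambda)^{(T-1-k-\tau)_+/2}\le\eta$. Summing a geometric series with $1-\sqrt{1-x}\ge x/2$ gives
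$$
\sum_{k=\tau}^{T-1}\gamma_k\le\Gamma:=\min\Big\{\eta(T-\tau),\ \eta\tau+\frac2\lambda\Big\},
$$
where $2/0=\infty$.

**Step 1: the difference is driven by noise.** Let $G=\frac1{n-1}\sum_{j\ge2}f(\cdot;\mathbf z_j)$ be the mean loss on the shared samples, and let $\mathbf B$ be its Hessian. Put
$$
\boldsymbol\delta_t=\big[\nabla f(\mathbf w_t;\mathbf z_1)-\nabla G(\mathbf w_t)\big]-\big[\nabla f(\mathbf w'_t;\mathbf z')-\nabla G(\mathbf w'_t)\big].
$$
The first bracket is $\frac n{n-1}$ times the vector in (4), and the second has the same law. Thus $\|\boldsymbol\delta_t\|_{L^2}\le4\sigma$. By definition,
$$
\nabla f(\mathbf w_t;\mathbf z_1)-\nabla f(\mathbf w'_t;\mathbf z')=\boldsymbol\delta_t-\mathbf B\mathbf e_t.\tag{6}
$$
So $\mathbf e_t$ obeys (5), with $(\mathbf H_t,\mathbf v_t)=(\mathbf B,\boldsymbol\delta_{t-\tau})$ when $i_t=1$ and $(\mathbf H_t,\mathbf v_t)=(\mathbf H_{\mathbf z_{i_t}},\mathbf 0)$ otherwise. By (3) and Lemma 2,
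$$
\|\mathbf e_T\|\le\sum_{k=\tau}^{T-1}\gamma_k\,\mathbf 1_{\{i_k=1\}}\|\boldsymbol\delta_{k-\tau}\|.\tag{7}
$$

**Step 2: each indicator contributes a factor $1/n$.** Let $Y$ be either $\|\mathbf e_T\|$ or $\|\nabla h(\mathbf w_T)\|/\mu$. Both are 1-Lipschitz in each of $\mathbf w_T$ and $\mathbf w'_T$. Fix $k$, and let a hat mark quantities computed with $i_k$ overwritten by $1$.

The difference $\hat{\mathbf w}_t-\mathbf w_t$ obeys (5) with $\mathbf H_t=\mathbf H_{\mathbf z_{i_t}}$ and the single forcing term
$$
\mathbf v_k=\nabla f(\mathbf w_{k-\tau};\mathbf z_{i_k})-\nabla f(\mathbf w_{k-\tau};\mathbf z_1).
$$
Assumption 3 and (4) give $\|\mathbf v_k\|_{L^2}\le2\sigma$, so $\|\hat{\mathbf w}_T-\mathbf w_T\|_{L^2}\le2\eta\sigma$ by Lemma 2. The same holds for the primed run. Hence $\|\hat Y\|_{L^2}\le\|Y\|_{L^2}+4\eta\sigma$.

Now $Y=\hat Y$ when $i_k=1$, and the pair $(\hat Y,\boldsymbol\delta_{k-\tau})$ is independent of $i_k$. By Cauchy–Schwarz,
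$$
\mathbb E\big[Y\,\mathbf 1_{\{i_k=1\}}\|\boldsymbol\delta_{k-\tau}\|\big]=\frac1n\mathbb E\big[\hat Y\|\boldsymbol\delta_{k-\tau}\|\big]\le\frac{4\sigma}n\big(\|Y\|_{L^2}+4\eta\sigma\big).
$$
Together with (7), this yields
$$
\mathbb E\big[Y\|\mathbf e_T\|\big]\le\frac{4\sigma\Gamma}n\big(\|Y\|_{L^2}+4\eta\sigma\big).\tag{8}
$$

**Step 3: use both choices of $Y$.** With $Y=\|\nabla h(\mathbf w_T)\|/\mu$, Lemma 1 and (8) give
$$
|\epsilon_{\rm gen}|\le\frac{2\sigma\Gamma}n\big(\|\nabla h(\mathbf w_T)\|_{L^2}+4\eta\mu\sigma\big).\tag{9}
$$
Under Assumption 4, (4) shows that $\|\nabla h(\mathbf w_T)\|_{L^2}\le2\sigma$.

Without Assumption 4, take $Y=\|\mathbf e_T\|$ in (8). For nonnegative numbers, $x^2\le a(x+b)$ implies $x\le a+b$, so $\|\mathbf e_T\|_{L^2}\le4\sigma(\Gamma/n+\eta)$. By (6), $\nabla h(\mathbf w_T)=\boldsymbol\delta_T+(\mathbf H_{\mathbf z'}-\mathbf B)\mathbf e_T$. Hence
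$$
\|\nabla h(\mathbf w_T)\|_{L^2}\le4\sigma\big(1+\eta\mu+\mu\Gamma/n\big).
$$
Inserting these two estimates in (9) proves the following.

**Proposition 1.** *Let Assumptions 1 and 3 hold, with $n\ge2$ and $\eta\mu(\tau+1)\le\frac12$. For every $T>\tau$,*
$$
|\epsilon_{\rm gen}|\le\frac{8\sigma^2\Gamma}n\Big(1+2\eta\mu+\frac{\mu\Gamma}n\Big).\tag{10}
$$
*If Assumption 4 also holds, then $|\epsilon_{\rm gen}|\le\frac{4\sigma^2\Gamma}n(1+2\eta\mu)$.*

## 5 Generalization error of delayed stochastic gradient descent

The two terms in the minimum defining $\Gamma$ give the two theorems. Appendix C checks the constants.

**Theorem 1.** *Let Assumptions 1 and 3 hold, with $n\ge2$ and $0<\eta\le\frac1{20\mu(\tau+1)}$. Suppose that either $\eta\mu(T-\tau)\le n$ or Assumption 4 holds. Then*
$$
|\epsilon_{\rm gen}|\le\frac{17\sigma^2\eta(T-\tau)}n\le\frac{\sigma^2(T-\tau)}{n\mu(\tau+1)}.
$$
*In particular, (1) holds.*

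The first alternative is automatic when $T-\tau\le20n(\tau+1)$. When it fails, the right side of (1) exceeds $20\sigma(r+\sigma)/\mu$. So for fixed $\sigma,r,\mu$, the original hypotheses suffice in every regime where (1) gives a vanishing error.

**Theorem 2.** *Let Assumptions 1 and 3 hold, with $n\ge2$ and $0<\eta\le\frac1{20\mu(\tau+1)}$, and let $F_{\mathcal S}$ be $\lambda$-strongly convex almost surely. Suppose that either $n\ge3\mu/\lambda$ or Assumption 4 holds. Then, for every $T>\tau$,*
$$
|\epsilon_{\rm gen}|\le\frac{35\sigma^2}{n\lambda}.
$$
*In particular, (2) holds.*

**Remark 1.** The condition $n\ge2$ is necessary. Take $n=1$, $x=1$, $y=\pm1$ with equal probabilities, $w_0=0$ and $T=\tau+1$. The noise vanishes, so every $\sigma>0$ is admissible. Yet $w_T=\eta y$ and $\epsilon_{\rm gen}=\eta$.

**Remark 2.** For a fixed learning rate and a fixed number $T-\tau$ of updates, the first bound of Theorem 1 does not depend on the delay. The factor $1/(\tau+1)$ comes from the restriction on $\eta$.

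## 6 Extension to random delays

Now start from $\mathbf w_0=\dots=\mathbf w_{\bar\tau}$. At step $t\ge\bar\tau$, evaluate the gradient and the noise $\boldsymbol\xi_t$ at $\mathbf w_{t-\tau_t}$.

**Assumption 5 (bounded delay).** The delays satisfy $0\le\tau_t\le\bar\tau$, and their sequence is independent of the samples and indices. In addition, $\|\nabla f(\mathbf w_T;\mathbf z_1)-\nabla F_{\mathcal S}(\mathbf w_T)\|_{L^2}\le\sigma$.

For a fixed delay, the last condition is (4). We state it here because a random schedule might never evaluate a gradient at $\mathbf w_T$.

**Corollary 1.** *With Assumption 5 added, Proposition 1 and Theorems 1 and 2 hold for random delays, with $\bar\tau$ in place of $\tau$.*

The proof is in Appendix D.

## 7 Necessity of the correction

Under Assumptions 1–3 alone, the quadratic term in (10) cannot be removed.

**Proposition 2.** *Let $n\ge2$, $\tau\ge1$, $\eta=\frac1{20(\tau+1)}$ and $\eta(T-\tau)\ge1$. Put $K=\eta(T-\tau)/n$. There is a one-dimensional least-squares problem with $w_0=0$ that satisfies Assumptions 1–3 with $\mu=r=1$ and $\sigma^2=16n$, is strongly convex with $\lambda=\frac1{2nK}$, and has*
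$$
\epsilon_{\rm gen}\ge\sigma^2\Big(\frac{K^2}{1024}-\frac12\Big).
$$

For fixed $n$ and $\tau$, the right sides of (1) and (2) are $\mathcal O(K)$ on these problems. Both inequalities therefore fail for large $T$. If $n\ge\tau+1$ and $K\ge1$, both right sides are at most $C\sigma^2K$ with $C$ absolute. Thus the thresholds in Theorems 1 and 2 are optimal up to absolute constants.

In the example (Appendix E), a rare sample supplies almost all the curvature. A training set that misses it produces no noise, and the iterate drifts at nearly constant speed. The test loss then grows quadratically, which Assumption 3 does not detect.

**Remark 3.** The argument of [1] loses this effect in the first display of its Section 4. There $\mathbf x_i\mathbf x_i^\top$ is averaged over $i$ to give $\mathbf A$, although the perturbed iterate that it multiplies also depends on $i$.

## 8 Conclusion and future work

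One pathwise inequality controls both the replacement of a sample and the replacement of a sampled index. These two uses give the bounds of [1] with better constants, under conditions that Proposition 2 shows cannot simply be dropped. We have not treated nonconvex losses, or delays that are unbounded or depend on the data.

# Supplementary materials

## Appendix A: Proof of Lemma 1

Since $\mathbf z'$ is independent of $\mathbf w_T$ and the training samples play symmetric roles,
$$
\epsilon_{\rm gen}=\mathbb E[f(\mathbf w_T;\mathbf z')-f(\mathbf w_T;\mathbf z_1)]=-\mathbb Eh(\mathbf w_T).
$$
Exchanging $\mathbf z_1$ and $\mathbf z'$ preserves the joint law, swaps $\mathbf w_T$ with $\mathbf w'_T$, and negates both $h$ and $\mathbf e_T$. So $\epsilon_{\rm gen}=\mathbb Eh(\mathbf w'_T)$ as well. As $h$ is quadratic,
$$
2\epsilon_{\rm gen}=\mathbb E[h(\mathbf w'_T)-h(\mathbf w_T)]=\tfrac12\mathbb E\langle\nabla h(\mathbf w_T),\mathbf e_T\rangle+\tfrac12\mathbb E\langle\nabla h(\mathbf w'_T),\mathbf e_T\rangle.
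$$
The same exchange shows that the last two terms are equal. ∎

## Appendix B: Proof of Lemma 2

By linearity and the triangle inequality, we may assume that only one $\mathbf v_k$ is nonzero. Shift time so that $k+1$ becomes $0$. Then $\mathbf u_t=\mathbf 0$ for $t<0$, $\mathbf u_0=\eta\mathbf v_k$, and $\mathbf u_{t+1}=\mathbf u_t-\eta\mathbf g_t$ for $t\ge0$, where $\mathbf g_t=\mathbf H_t\mathbf u_{t-\tau_t}$. Put $\mathbf g_t=\mathbf 0$ for $t<0$.

Reset $\lambda_t=0$ for $t<\tau$. If $\tau_t>t$, then $\mathbf g_t=\mathbf 0$, so we may also reset $\mathbf H_t=\mathbf 0$ and $\tau_t=0$ without changing the sequence. For every $t\ge0$, the vector $\mathbf p=\mathbf u_{t-\tau_t}$ now satisfies $\mathbf p-\mathbf u_t=\eta\sum_{j=t-\tau_t}^{t-1}\mathbf g_j$. Using $\mathbf H_t^2\preceq\mu\mathbf H_t$ and Cauchy–Schwarz,
$$
\begin{aligned}
2\langle\mathbf g_t,\mathbf u_t\rangle&=\mathbf u_t^\top\mathbf H_t\mathbf u_t+\mathbf p^\top\mathbf H_t\mathbf p-(\mathbf p-\mathbf u_t)^\top\mathbf H_t(\mathbf p-\mathbf u_t)\\
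&\ge\lambda_t\|\mathbf u_t\|^2+\frac1\mu\|\mathbf g_t\|^2-\mu\eta^2\tau\sum_{j=t-\tau}^{t-1}\|\mathbf g_j\|^2.
\end{aligned}
$$
Since $\eta\mu\le\frac12$, expanding $\|\mathbf u_t-\eta\mathbf g_t\|^2$ gives
$$
\|\mathbf u_{t+1}\|^2\le(1-\eta\lambda_t)\|\mathbf u_t\|^2-\frac\eta{2\mu}\|\mathbf g_t\|^2+\mu\eta^3\tau\sum_{j=t-\tau}^{t-1}\|\mathbf g_j\|^2.
$$
Multiply by $\rho_{t+1}$, where $\rho_t=\prod_{s=0}^{t-1}(1-\eta\lambda_s)^{-1}$, and sum over $0\le t<m$. Over $\tau$ steps, $\rho$ grows by a factor of at most $(1-\eta\mu)^{-\tau}\le(1-\eta\mu\tau)^{-1}\le2$. The total coefficient of $\|\mathbf g_j\|^2$ is therefore at most
$$
\rho_{j+1}\Big(2\mu\eta^3\tau^2-\frac\eta{2\mu}\Big)\le0.
$$
The remaining terms telescope to $\rho_m\|\mathbf u_m\|^2\le\|\mathbf u_0\|^2$. Taking $m=T-k-1$ gives the claim. ∎

## Appendix C: Proof of Theorems 1 and 2

Here $\eta\mu\le\frac1{20}$. If $\mu\Gamma\le n$ or Assumption 4 holds, Proposition 1 gives $|\epsilon_{\rm gen}|\le17\sigma^2\Gamma/n$, since $8\cdot2.1<17$.

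For Theorem 1, use $\Gamma\le\eta(T-\tau)\le\frac{T-\tau}{20\mu(\tau+1)}$. For Theorem 2, use $\Gamma\le\frac1{20\mu}+\frac2\lambda\le\frac{2.05}\lambda$ and $17\cdot2.05<35$. In each theorem, the first alternative implies $\mu\Gamma\le n$. ∎

## Appendix D: Proof of Corollary 1

Use the same delays in all coupled runs. Because they are independent of the samples and indices, the symmetries behind Lemma 1 and (4) persist. Thus the bound in (4) holds at each $\mathbf w_{k-\tau_k}$ by Assumption 3, and at $\mathbf w_T$ by Assumption 5. Section 4 uses it nowhere else.

Lemma 2 already allows varying delays, and $(\hat Y,\boldsymbol\delta_{k-\tau_k})$ remains independent of $i_k$. Steps 1–3 and Appendix C therefore apply, with each delayed subscript $k-\tau$ replaced by $k-\tau_k$ and every other $\tau$ by $\bar\tau$. ∎

## Appendix E: Proof of Proposition 2

Let $\lambda=\frac1{2nK}\le\frac12$. A sample $(x,y)$ is *steep*, equal to $(1,0)$, with probability $1/n$. Otherwise it is *flat*, equal to $(\sqrt\lambda,1/\sqrt\lambda)$. The two gradients are $w$ and $\lambda w-1$. So $\mu=r=1$ are admissible, and $F_{\mathcal S}$ is $\lambda$-strongly convex.

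Let $p$ be the fraction of steep samples in $\mathcal S$. Up to a constant, the steep loss minus the flat loss is $\psi(w)=\frac{1-\lambda}2w^2+w$. Since $\mathbb Ep=1/n$, the constant drops out and
$$
\epsilon_{\rm gen}=\mathbb E\big[(\tfrac1n-p)\,\psi(w_T)\big].\tag{11}
$$

*Case $p=0$.* This has probability $(1-1/n)^n\ge\frac14$. The noise is zero, and $w_{t+1}=w_t+\eta(1-\lambda w_{t-\tau})$. By induction, up to time $T$ the iterates lie in $[0,nK]$ and each update adds between $\eta/2$ and $\eta$. Hence $w_T\ge nK/2$ and $\psi(w_T)\ge n^2K^2/16$. This case contributes at least $nK^2/64$ to (11).

*Case $p\ge1/n$.* Condition on $\mathcal S$. The iterates obey (5) with $v_t\in\{0,1\}$. Take $\lambda_t=1$ if step $t$ draws a steep sample, and $\lambda_t=0$ otherwise. These variables are independent with mean $p$, so a product of $m$ factors $\sqrt{1-\eta\lambda_t}$ has $L^2$ norm $(1-\eta p)^{m/2}$. Lemma 2 and the triangle inequality give, for all $t$,
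$$
\|w_t\|_{L^2}\le\eta\tau+\frac2p\le\frac3p.
$$
It follows that
$$
\mathbb E[\xi_t^2\mid\mathcal S]=p(1-p)\,\mathbb E\big[((1-\lambda)w_{t-\tau}+1)^2\mid\mathcal S\big]\le p\Big(\frac4p\Big)^2\le16n,
$$
which verifies Assumption 3. Also $|\frac1n-p|\le p$ and $\mathbb E[|\psi(w_T)|\mid\mathcal S]\le\frac9{2p^2}+\frac3p\le\frac8{p^2}$. As $8/p\le8n$, this case contributes at least $-8n$ to (11).

Adding the two cases gives $\epsilon_{\rm gen}\ge nK^2/64-8n=\sigma^2\big(K^2/1024-\frac12\big)$. ∎
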